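# The Critical Dimension of Model Competition: When Can a Few Providers Stably Share Many Data Sources?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Heterogeneous Data Game of Xu, Wang and Li, $N$ providers choose models in $\mathbb R^D$ and compete for $K$ data sources, each of which measures loss in its own Mahalanobis metric. When sources pick the best model, pure Nash equilibria (PNE) are known to exist in certain markets with dominant sources, and in markets with many more providers than sources. We study the opposite regime of few providers and many comparable sources, and find a sharp transition in the model dimension. For $N\ge3$, equal weights, and $K$ a large multiple of $N(N-1)$, the largest dimension in which an open set of markets has a PNE is exactly

$$D^*=\frac{N-2}{N(N-1)}\,K+2 .$$

Above $D^*$, almost every market has no PNE. This extends the instability theory of Plott, Banks and Saari from two competitors to any number.

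We also show that stability in high dimension comes from covariate shift. For distinct, nearly equal weights and a common covariance matrix, almost every market is unstable from dimension three onward. For $N\ge4$, allowing arbitrarily small differences between the covariances raises the threshold to $D^*-O(N)$.

## 1 Introduction

A market for machine learning models often has a handful of providers and a great many customers, whose data differ both in the covariates and in the labeling rule. Before asking whether such a market produces similar or specialized models, one must know whether it can settle at all.

Xu, Wang and Li (2025), henceforth XWL, introduced the Heterogeneous Data Game to study this question. When each source adopts the best available model, they prove under an independence assumption that a duopoly has a PNE exactly when one source holds at least half the weight. For more providers they give sufficient conditions, which require dominant sources or a very large $N$. Frongillo et al. (2026) prove existence whenever $N\ge2/w_{\min}$, where $w_{\min}$ is the smallest weight. This requires $N\ge2K$. None of these results covers, say, five providers and a million comparable customers.

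XWL single out two features that separate their game from classical location models: the strategy space is high-dimensional, and each source has its own metric. In this paper, we show that these two features govern stability when providers are few, and that they act in opposite directions.

### 1.1 Overview of the Heterogeneous Data Game

Source $k$ has a weight $w_k$, a ground-truth parameter $\theta_k$ and a covariance matrix $\Sigma_k$. Differences among the $\theta_k$ represent concept shift, and differences among the $\Sigma_k$ represent covariate shift. Each provider picks one model and earns the weight of the sources that adopt it. We call $(\theta_k,\Sigma_k)_{k\le K}$ the *geometry* of the market.

An exactly symmetric geometry may have an equilibrium that a slight perturbation destroys. As in spatial voting theory, we therefore ask when equilibria exist on a nonempty open set of geometries.

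### 1.2 Overview of the Results

Put $\gamma_N=\frac{N-2}{N(N-1)}$. Table 1 summarizes the results for fixed $N$ and large $K$. Section 5 also treats general weights.

| Covariances | Weights | PNE on an open set | Almost every geometry has no PNE |
|---|---|---|---|
| Unrestricted | Equal, with $K$ a multiple of $N(N-1)$ | $2\le D\le\gamma_NK+2$ (Thm. 5.1) | $D>\gamma_NK+2$ (Thm. 5.1) |
| Within any $\delta>0$ of $I$ | Nearly equal | $N-1\le D\le\gamma_NK-O(N)$, for $N\ge4$ (Thm. 5.5) | $D>\gamma_NK+2$ (Thm. 5.1) |
| Identical | Distinct, nearly equal | Possible for $D=2$ | $D\ge3$ (Thm. 5.4) |

*Table 1: Overview of the results.*

**Large models destabilize the market.** Suppose that a provider abandons its model. Some rival is then the best option for at least $K/(N-1)$ sources. By copying that rival and fine-tuning, the provider can win about $D$ of these sources and half of the rest. This beats the average share $K/N$ once $D$ exceeds about $\gamma_NK$. We prove that below this dimension an open set of markets resists every deviation, and we determine the threshold exactly.

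**Covariate shift makes stability possible.** With a common metric there is a second deviation. Take the source whose best and second-best providers are closest to a tie. The runner-up can move toward that source, and the triangle inequality protects almost all of its existing customers. Source-specific metrics remove this protection, however little they differ.

## 2 Related Works

**Competition in machine learning.** Ben-Porat and Tennenholtz (2019) and Jagadeesan et al. (2023) study predictors that compete for users. XWL add heterogeneous sources. Wei, Shi and Zhang (2026) give markets with finitely many models and no PNE, and observe that non-existence persists under softmax choice at low temperature. Proposition 4.1 adapts that observation to continuous strategies.

**Competitive location models.** Núñez and Scarsini (2016) and Frongillo et al. (2026) establish existence with many players. For consumers spread continuously over the plane, Shaked (1975) proved non-existence with three firms, following a conjecture of Eaton and Lipsey (1975). Bhaskar and Pyne (2024) study approximate equilibria on the line. In discrete Voronoi games, it is standard that an entrant can take about half of an incumbent's customers (see Banik et al., 2015; de Berg and van Wordragen, 2026).

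**Generic instability in spatial voting.** This is the closest literature. Plott (1967) showed that a majority equilibrium requires a symmetry among the voters' gradients. McKelvey and Schofield (1986), Banks (1995) and Saari (1997) studied the dimensions in which a single point can robustly resist every coalition of $q$ out of $n$ voters. Saari's answer is $2q-n$, plus further dimensions when $q/n$ is large. We borrow two ideas from this work: counting the codimension of dependencies among gradients, and placing a competitor at a voter's ideal point.

Our threshold equals $2q-n$ for $n=K/(N-1)$ and $q=K/N+1$, but it does not follow from these results. Each provider's customers are endogenous, distant deviations matter, and each location must resist $N-1$ different challengers. The last requirement turns out to eliminate Saari's further dimensions.

## 3 Heterogeneous Data Game (HD-Game)

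### 3.1 Notations

Throughout, $N\ge3$ and $\gamma_N=\frac2N-\frac1{N-1}$. We write $[K]=\{1,\dots,K\}$ and $w(S)=\sum_{k\in S}w_k$. The largest and smallest weights are $w_{\max}$ and $w_{\min}$, and $\bar w=(1/K,\dots,1/K)$. Matrix norms are operator norms. Open sets are understood to be nonempty.

### 3.2 Game Setup

A *market* consists of weights $w_k>0$ that sum to one, and a geometry with $\theta_k\in\mathbb R^D$ and $\Sigma_k\succ0$. Provider $i$ chooses $x_i\in\mathbb R^D$. The loss of a model $x$ on source $k$ is

$$\ell_k(x)=(x-\theta_k)^\top\Sigma_k(x-\theta_k).$$

Provider $i$ earns $u_i=\sum_kw_kp_{ik}$, where $p_{ik}$ is its share of source $k$.

- In **HD-Game-Proximity**, each source is divided equally among the providers with the least loss.
- In **HD-Game-Probability**, $p_{ik}$ is proportional to $\exp(-\ell_k(x_i)/t)$ for a temperature $t>0$.

A profile is a PNE if no provider gains by changing its model. Unless stated otherwise, PNE refers to HD-Game-Proximity.

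The *pull* of source $k$ at $x$ is $v_k(x)=\Sigma_k(\theta_k-x)$. It satisfies

$$\ell_k(x+y)-\ell_k(x)=y^\top\Sigma_ky-2\langle v_k(x),y\rangle. \tag{1}$$

## 4 Basic Properties and Assumptions

### 4.1 Basic Properties of HD-Game

Our non-existence results do not depend on how ties are broken.

**Definition 4.1.** An *outcome* is a profile together with shares $p_{ik}\ge0$ such that $\sum_ip_{ik}=1$, and $p_{ik}>0$ only if provider $i$ has the least loss on $k$. The outcome is *blocked* if some provider $i$ has a model that strictly beats all other providers on a set of sources of weight greater than $u_i$. A market is *unstable* if every outcome is blocked.

**Proposition 4.1.** *An unstable market has no PNE in HD-Game-Proximity. It also has no PNE in HD-Game-Probability for all sufficiently small $t$.*

### 4.2 Assumptions

**Definition 4.2.** A geometry is *regular* if the following holds for every $x\in\mathbb R^D$ and $E\subseteq[K]$. Whenever sets $P_k\subseteq[K]\setminus E$ satisfy $v_k(x)\in\operatorname{span}\{v_l(x):l\in P_k\}$ for all $k\in E$, we have

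$$\sum_{k\in E}(D-|P_k|)\le D. \tag{2}$$

**Proposition 4.2.** *For every choice of $\Sigma_1,\dots,\Sigma_K$, the geometry is regular for Lebesgue-almost every $(\theta_1,\dots,\theta_K)$.*

*Remark.* Regularity says that a provider with $D$ parameters can arrange at most $D$ coincidences among the pulls.

## 5 Pure Nash Equilibria Analysis

All proofs are in Appendix A.

### 5.1 General Covariate Shift

**Theorem 5.1 (Critical dimension).** *Let $m=\lfloor K/N\rfloor$ and $n=\lceil K/(N-1)\rceil$.*

1. *There is a constant $K_0(N)$ such that, if $K\ge K_0(N)$ and $D>\gamma_NK+2$, then every market with a regular geometry and $\|w-\bar w\|_1<1/(NK)$ is unstable.*
2. *If $2\le D\le2m-n+2$, then an open set of geometries has a PNE for $w=\bar w$. If $2\le D\le 2m-n$, then one open set works for all $w$ with $\|w-\bar w\|_1\le1/K$.*

*In particular, suppose that $w=\bar w$, $K\ge K_0(N)$, $N(N-1)$ divides $K$, and $D\ge2$. Then the geometries with a PNE have positive measure if and only if $D\le\gamma_NK+2$.*

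*Remark.* Without divisibility, the bounds $2m-n+2$ and $\gamma_NK+2$ differ by less than three. Substituting $N=2$ gives $D^*=2$, the classical value for majority rule with an even number of voters. A third provider makes the threshold linear in $K$.

The next theorem allows arbitrary weights and measures the gain from deviating.

**Theorem 5.2.** *Let*

$$\Gamma=\min\left\{\frac1{N(N-1)},\ \frac{Dw_{\min}-\gamma_N}{2}\right\}.$$

*If the geometry is regular, then in every profile some provider can gain at least $\Gamma-(\sqrt K+1)w_{\max}$. The market is unstable whenever this quantity is positive.*

*Conversely, if $w=\bar w$, $\gamma_NK\ge3$ and $D\ge2$, then every geometry in some open set has a profile in which no provider can gain more than $\max\{\Gamma,0\}+2/K$.*

*Remark.* For equal weights, the unavoidable gain is thus $\max\{\Gamma,0\}+O(K^{-1/2})$. It is a constant fraction of the market once $D/K$ exceeds $\gamma_N$ by a constant.

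XWL's Assumption 4.1 is equivalent to the following: at each $x$, at most one probability vector $q$ satisfies $\sum_kq_kv_k(x)=0$. Under this assumption, their necessary condition $w_{\max}\ge1/2$ for a duopoly extends to all $N$.

**Proposition 5.3.** *Under XWL's Assumption 4.1, every market with $w_{\max}<\frac1{N(N-1)}$ is unstable. Some market with equal weights $\frac1{N(N-1)}$ satisfies the assumption and has a PNE.*

### 5.2 No Covariate Shift

We say that $\theta_1,\dots,\theta_K$ are in *general position* if any $D+1$ or fewer of them are affinely independent. As in XWL, the weights in the next theorem are distinct.

**Theorem 5.4.** *Suppose that all $\Sigma_k$ are equal, the $\theta_k$ are in general position, and the weights are distinct. If*

$$D>1+\frac{w_{\max}}{w_{\min}}\qquad\text{and}\qquad w_{\max}<\frac1{5(N-1)},$$

*then the market is unstable. In particular, it is unstable if $w_{\max}<2w_{\min}$, $K\ge10N$ and $D\ge3$.*

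*Remark.* With a common covariance, HD-Game-Proximity is the Euclidean Hotelling–Downs game with a finite weighted electorate. Theorem 5.4 is therefore an impossibility theorem of Plott's type for any number of candidates.

Dimension three cannot be replaced by two. Let $N$ be even and $K=Nm$ with $m\ge2$. Take $N/2$ distant clusters in the plane, each a regular $(2m-1)$-gon of equal weights with a slightly heavier source at its center. Put two providers at each center. A deviator either wins at most $m$ vertices or takes a third of another cluster, and both are strictly worse than half a cluster. This remains true after small changes to the points and weights.

### 5.3 Arbitrarily Small Covariate Shift

**Theorem 5.5.** *Let $N\ge4$ and $\delta>0$, and let $w$ be any weight vector. Suppose that*

$$N-1\le D\le\frac{\gamma_N}{2w_{\max}-w_{\min}}-8N .$$

*Then there is an open set of geometries, all satisfying $\|\Sigma_k-I\|<\delta$ for every $k$, on which a PNE exists for $w$ and for all weights sufficiently close to $w$.*

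**Example 5.1.** Let $N=5$ and $K=20a$ with $a$ large. Take distinct weights sufficiently close to uniform.

- With identical covariances, almost every market is unstable for every $D\ge3$.
- With covariances within any $\delta>0$ of the identity, an open set of markets has a PNE for every $4\le D\le3a-41$.
- With any covariances, almost every market is unstable for every $D\ge3a+3$.

## 6 Conclusions

When a few providers compete for many comparable sources, robust pure equilibria are possible up to model dimension about $\gamma_NK$ and no further. For distinct, nearly equal weights, robust equilibria beyond dimension two require covariate shift.

The existence results use tightly clustered sources and proximity choice. They do not say that every market below the threshold is stable. We leave open the case of exactly equal weights in Theorem 5.4 and the case $N=3$ in Theorem 5.5.

## Impact Statement

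This work is theoretical. It suggests caution in basing policy on pure equilibria when models have many parameters relative to the number of customers per provider.

## References

- A. Banik, J.-L. De Carufel, A. Maheshwari and M. Smid (2015). Discrete Voronoi games and ε-nets, in two and three dimensions. arXiv:1501.04843.
- J. S. Banks (1995). Singularity theory and core existence in the spatial model. *Journal of Mathematical Economics* 24.
- O. Ben-Porat and M. Tennenholtz (2019). Regression equilibrium. *ACM EC*.
- M. de Berg and G. van Wordragen (2026). Improved bounds for discrete Voronoi games. arXiv:2602.16518.
- U. Bhaskar and S. Pyne (2024). Nearly tight bounds on approximate equilibria in spatial competition on the line. arXiv:2405.04696.
- D. Donoho and M. Gasko (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Annals of Statistics* 20.
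- B. C. Eaton and R. G. Lipsey (1975). The principle of minimum differentiation reconsidered. *Review of Economic Studies* 42.
- R. Frongillo, M. Hsu, M. Monroe and A. Thilagar (2026). Equilibria in large position-optimization games. arXiv:2602.15225.
- D. Gale (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*.
- M. Jagadeesan, M. I. Jordan, J. Steinhardt and N. Haghtalab (2023). Improved Bayes risk can yield reduced social welfare under competition. *NeurIPS*.
- J. Matoušek (2003). *Using the Borsuk–Ulam Theorem*. Springer.
- R. D. McKelvey and N. Schofield (1986). Structural instability of the core. *Journal of Mathematical Economics* 15.
- M. Núñez and M. Scarsini (2016). Competing over a finite number of locations. *Economic Theory Bulletin* 4.
- C. R. Plott (1967). A notion of equilibrium and its possibility under majority rule. *American Economic Review* 57.
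- D. G. Saari (1997). The generic existence of a core for q-rules. *Economic Theory* 9, 219–260.
- A. Shaked (1975). Non-existence of equilibrium for the two-dimensional three-firms location problem. *Review of Economic Studies* 42.
- X. Wei, M. Shi and X. Zhang (2026). Market games for generative models: equilibria, welfare, and strategic entry. arXiv:2602.17787.
- R. Xu, K. Wang and B. Li (2025). Heterogeneous Data Game: characterizing the model competition across multiple data sources. arXiv:2505.07688.

## Appendix A: Omitted Proofs

**Additional notations.** Given a profile, assign each source an *owner*, which is a provider of least loss, and a *runner-up*, which is a provider of least loss among the rest. Ties are resolved arbitrarily unless stated otherwise. Let $C_i$ be the set of sources owned by $i$, and let $C_{ij}\subseteq C_i$ consist of those with runner-up $j$. For $i\ne j$, put

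$$A_{ij}=C_j\cup C_{ij}.$$

For fixed $i$, the sets $A_{ij}$ partition $[K]$. On $A_{ij}$, provider $j$ has the least loss among the providers other than $i$.

Call a set $S$ *improvable at $x$* if some $y$ satisfies $\langle v_k(x),y\rangle>0$ for all $k\in S$. Applying (1) to the model $x_j+\varepsilon y$ for small $\varepsilon>0$ gives the following.

> **Imitation.** If $S\subseteq A_{ij}$ is improvable at $x_j$, then provider $i$ has a model that strictly beats all other providers on $S$.

### A.1 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The first claim is immediate. For the second, suppose that PNEs exist along a sequence $t\to0$.

The first-order condition for provider $i$ is $\sum_kw_kp_{ik}(1-p_{ik})v_k(x_i)=0$. Hence $x_i=(\sum_kq_k\Sigma_k)^{-1}\sum_kq_k\Sigma_k\theta_k$ for some probability vector $q$, as in XWL's Proposition 4.1. These points form a compact set, so the profiles and shares converge along a subsequence.

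A provider whose limiting loss on a source is not minimal has limiting share zero there. The limit is therefore an outcome, and some model blocks it on a set $S$. The logit share of that model tends to one on every source in $S$. It is thus a profitable deviation for small $t$, a contradiction. ∎

*Proof of Proposition 4.2.* Fix sets $E$ and $P_k$ that violate (2). Suppose that the span relations hold at some $x$. Since $\theta_k=x+\Sigma_k^{-1}v_k(x)$, the tuple $(\theta_1,\dots,\theta_K)$ is a polynomial function of $x$, the pulls outside $E$, and the coefficients in the span relations. The number of these parameters is

$$D+D(K-|E|)+\sum_{k\in E}|P_k|<DK.$$

Such tuples form a null set, and there are finitely many choices of $E$ and $(P_k)$. ∎

### A.2 Important Lemmas

The first two lemmas hold for any positive weights, including unit weights. Lemma A.1 is a weighted form of a standard bound on halfspace depth (cf. Donoho and Gasko, 1992).

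**Lemma A.1.** *Let $B\subseteq A\subseteq[K]$, and suppose that the pulls of $B$ at $x$ are linearly independent. Let $Z$ be the set of sources in $A\setminus B$ whose pulls lie in their span. Then $A$ has a subset that is improvable at $x$ and has weight at least $\frac12\big(w(A)+w(B)-w(Z)\big)$.*

*Proof.* Choose $y$ orthogonal to the pulls of $B$ and to no pull of $A'=A\setminus(B\cup Z)$. Choose its sign so that $\langle v_k(x),y\rangle>0$ on at least half of $A'$ by weight. Choose $y'$ with $\langle v_k(x),y'\rangle=1$ on $B$. For small $\varepsilon>0$, the direction $y+\varepsilon y'$ improves both $B$ and that part of $A'$. ∎

**Lemma A.2.** *In a regular geometry, for every $x$ and $A$, some subset of $A$ is improvable at $x$ and has weight at least*

$$\min\left\{w(A),\ \frac{w(A)+Dw_{\min}}2\right\}-(\sqrt K+1)w_{\max}.$$

*Proof.* Let $d=\min\{D,K\}$ and $r=\lfloor d-\sqrt d\rfloor$. Choose $B\subseteq A$ with independent pulls, as large as possible subject to $|B|\le r$. Define $Z$ as in Lemma A.1. Applying (2) with $E=Z$ and $P_k=B$ gives

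$$|Z|\le\frac D{D-r}\le\frac d{d-r}\le\sqrt d .$$

The set $B$ is itself improvable. There are three cases.

- If $|B|<r$, then $A=B\cup Z$, so $B$ suffices.
- If $|B|=r$ and $d=K$, then $|A\setminus B|\le\sqrt K+1$, so $B$ again suffices.
- Otherwise $d=D$ and $|B|\ge D-\sqrt D-1$, and the bound follows from Lemma A.1. ∎

The next lemma is a weighted form of Gale's lemma on the moment curve (Gale, 1956; see Matoušek, 2003).

**Lemma A.3.** *Let $\tau_1<\dots<\tau_L$ and $\mu_1\ge\dots\ge\mu_L\ge0$. Let $F\neq0$ be a polynomial of degree less than $R$, and put $S=\{l:(-1)^{l-1}F(\tau_l)\ge0\}$. Then*

$$|S|\le\frac{L+R}2\qquad\text{and}\qquad\sum_{l\in S}\mu_l\le\frac12\Big(\sum_{l}\mu_l+R\mu_1\Big).$$

*Proof.* Deleting one index from a sequence reduces its number of runs of equal parity by at most two. Hence $S$ has a subsequence of alternating parity with length at least $L-2(L-|S|)$.

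Suppose that this length exceeds $R$, and take $R+1$ consecutive terms of the subsequence. The $R$-th divided difference of $F$ on the corresponding points is zero, and its summands all have the same weak sign. Thus $F$ vanishes at all $R+1$ points, which is impossible. This proves the first bound.

For the second, apply the first bound to each prefix $\{1,\dots,l\}$. Then sum with coefficients $\mu_l-\mu_{l+1}$, where $\mu_{L+1}=0$. ∎

The last lemma turns a finite configuration of vectors into an open set of markets. A *design* consists of:

- distinct points $x_1,\dots,x_N$;
- a partition of $[K]$ into classes $C_{ij}$ ($i\ne j$), with an *anchor* $k_i$ in each $C_i=\bigcup_jC_{ij}$;
- vectors $z_k\in\mathbb R^D$, equal to zero for the anchors;
- matrices $\Sigma_k\succ0$ such that, for $k\in C_{ij}$ and $l\notin\{i,j\}$,

$$(x_i-x_j)^\top\Sigma_k(x_i-x_j)<(x_i-x_l)^\top\Sigma_k(x_i-x_l). \tag{3}$$

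For $k\in C_{ij}$, put $g_k=\Sigma_k(x_i-x_j)$. For $y\ne0$, put

$$H_{ij}(y)=\{k\in C_j\setminus\{k_j\}:\langle z_k,y\rangle\ge0\}\ \cup\ \{k\in C_{ij}:\langle g_k,y\rangle\ge0\}.$$

**Lemma A.4.** *For every design there is an open set of geometries, with covariances as close as desired to those of the design, on which the following holds for all weights. In the profile $\hat x_i=\theta_{k_i}$, provider $i$ earns $w(C_i)$, and no deviation earns it more than*

$$\max\Big\{w(C_i),\ \max_{j\ne i}\tfrac12w(A_{ij}),\ \max_{j\ne i,\,y\ne0}w(H_{ij}(y))\Big\}.$$

*Proof.* Consider the geometry $\theta_k=x_i+\rho\Sigma_k^{-1}z_k$ for $k\in C_i$. At $\rho=0$, condition (3) gives disjoint closed balls $Q_j$ around the points $x_j$ with the following property.

**(a)** For $k\in C_{ij}$ and $l\notin\{i,j\}$, we have $\max_{Q_i}\ell_k<\min_{Q_j}\ell_k$ and $\max_{Q_j}\ell_k<\min_{Q_l}\ell_k$.

Fix a sufficiently small $\rho>0$, and then a sufficiently small neighborhood of the resulting geometry. Property (a) persists on this neighborhood, and two more properties hold there.

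**(b)** For $k\in C_j$, the ellipsoid $\{x:\ell_k(x)\le\ell_k(\hat x_j)\}$ lies in $Q_j$. This is because both $\theta_k$ and $\hat x_j$ are close to $x_j$.

**(c)** Every subset of $A_{ij}$ that is improvable at $\hat x_j$ lies in some $H_{ij}(y)$.

To see (c), note that the anchor $k_j$ has zero pull at $\hat x_j$, so it belongs to no improvable set. The vectors $v_k(\hat x_j)/\rho$ for $k\in C_j$ are as close as we like to $z_k$. The vectors $v_k(\hat x_j)$ for $k\in C_{ij}$ are as close as we like to $g_k$. If arbitrarily small perturbations of a fixed set of vectors lie in open halfspaces, then the set itself lies in a closed halfspace, by compactness of the unit sphere. Since there are finitely many subsets, (c) follows.

By (a), provider $i$ serves exactly $C_i$. Suppose that it deviates to $x$. If $x$ lies in no $Q_j$ with $j\ne i$, then by (b) it receives nothing outside $C_i$.

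Now let $x\in Q_j$ with $j\neq i$. For $l\notin\{i,j\}$, the deviator receives nothing from $C_l$ by (b), and nothing from $C_{il}$ by (a). So it receives shares only from $A_{ij}$. If $x=\hat x_j$, it earns $w(A_{ij})/2$. Otherwise, by (1), every source that gives it a positive share satisfies $\langle v_k(\hat x_j),x-\hat x_j\rangle>0$, and (c) applies. ∎

### A.3 Proof of Theorem 5.1

#### Part 1: non-existence

Put $a=K/(N(N-1))$, so that $D>(N-2)a+2$. Implied constants depend only on $N$, and $K$ is large.

Fix an outcome and let $s_i=\sum_kp_{ik}$. For any set $J$ of providers, at least $\sum_{i\in J}s_i$ sources have a least-loss provider in $J$. By Hall's theorem, we can choose owners so that $|C_i|\ge\lfloor s_i\rfloor$ for all $i$.

Let $n_{ij}=|A_{ij}|$. Let $M_{ij}$ be the largest size of a subset of $A_{ij}$ that is improvable at $x_j$, and let $M_i=\max_jM_{ij}$.

It suffices to show that $M_i\ge s_i+1/N$ for some $i$. Imitation then yields a set whose weight exceeds $u_i$ by at least $1/(NK)-\|w-\bar w\|_1>0$. Suppose instead that $M_i<s_i+1/N$ for all $i$. Since the $M_i$ are integers,

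$$\sum_iM_i\le K. \tag{4}$$

**Step I: the market is nearly balanced.** Let $f(s)=\min\{s,(s+D)/2\}$. Lemma A.2 with unit weights gives $M_{ij}\ge f(n_{ij})-O(\sqrt K)$. For each $i$, some $n_{ij}$ is at least $Na$. Hence

$$M_i\ge f(Na)-O(\sqrt K)\ge(N-1)a-O(\sqrt K).$$

Together with (4), this shows that $f(Na)$ and every $M_i$ equal $(N-1)a+O(\sqrt K)$. Since $a$ is much larger than $\sqrt K$, it follows that

$$D=(N-2)a+O(\sqrt K).$$

The function $f$ has slope at least $1/2$, so $n_{ij}\le Na+O(\sqrt K)$. Also, $|C_i|>M_i-2$. Using $\sum_jn_{ij}=K$ and $\sum_i|C_i|=K$, we obtain

$$n_{ij}=Na+O(\sqrt K),\qquad |C_j|=(N-1)a+O(\sqrt K),\qquad|C_{ij}|=a+O(\sqrt K). \tag{5}$$

**Step II: one location must resist all challengers.** Fix $j$, and evaluate all pulls at $x_j$. We claim that

$$\sum_{i\ne j}(2M_{ij}-n_{ij})\ge(N-1)(D-2). \tag{6}$$

Choose $B_0\subseteq C_j$ whose pulls form a basis for the span of the pulls of $C_j$. For each $i\ne j$, extend $B_0$ by sources in $C_{ij}$ to such a basis $B_i$ for $A_{ij}$. For $k\in A_{ij}\setminus B_i$, let $P_k$ be the support of its pull in this basis. If $k\in C_j$, then $P_k\subseteq B_0$, and it does not depend on $i$. Define

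$$c_0=\sum_{k\in C_j\setminus B_0}(D-|P_k|),\qquad c_i=\sum_{k\in C_{ij}\setminus B_i}(D-|P_k|).$$

These sums run over disjoint sets that avoid all the bases. Regularity therefore gives

$$c_0+\sum_{i\ne j}c_i\le D. \tag{7}$$

Let $\kappa_0=D-|B_0|$ and $\kappa_i=D-|B_i|$. By (5), $c_0\ge(|C_j|-D)\kappa_0\ge(a-O(\sqrt K))\kappa_0$, so $\kappa_0=O(1)$. Similarly,

$$c_i\ge(|C_{ij}|-\kappa_0)\kappa_i\ge(a-O(\sqrt K))\kappa_i. \tag{8}$$

Since the $\kappa_i$ are integers, (7) and (8) give $\sum_{i\ne j}\kappa_i\le N-2$ for large $K$.

For $b\in B_i$, count the sources $k\in A_{ij}\setminus B_i$ with $b\notin P_k$. Let $\nu_i$ be the smallest of these counts. Lemma A.1, applied with unit weights to $B_i\setminus\{b\}$ for a minimizing $b$, yields

$$2M_{ij}-n_{ij}\ge D-1-\kappa_i-\nu_i. \tag{9}$$

Averaging over $b$ and using $n_{ij}-|B_i|\ge2$, we get

$$\nu_i\le\frac{c_0+c_i-\kappa_i(n_{ij}-|B_i|)}{D-\kappa_i}\le\frac{c_0+c_i-2\kappa_i}{D-\kappa_i}.$$

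By (7), it follows that $\nu_i\le1$, with equality only if $\kappa_i=0$ and $c_0+c_i=D$.

If $\kappa_i=0$ for all $i\ne j$, then $\sum_{i\ne j}(\kappa_i+\nu_i)\le N-1$. Otherwise some provider $i'\neq j$ has $\kappa_{i'}\ge1$. Then $\nu_{i'}=0$, and $c_{i'}>0$ by (8). So (7) forces $c_0+c_i<D$, and hence $\nu_i=0$, for every other $i$. In this case $\sum_{i\ne j}(\kappa_i+\nu_i)\le N-2$. In both cases, summing (9) proves (6).

**Step III: summation.** Sum (6) over $j$. Using (4) and $\sum_i\sum_{j\ne i}n_{ij}=NK$, we find

$$N(N-1)(D-2)\le2(N-1)K-NK=(N-2)K.$$

This contradicts $D>\gamma_NK+2$. ∎

#### Part 2: existence

The construction uses only $D\ge2$ and $n\le2m$, both of which follow from the hypothesis.

Split the sources into sets $C_j$ of sizes $m_j\in\{\lfloor K/N\rfloor,\lceil K/N\rceil\}$, and choose an anchor in each. We have $m_j\le n$ and

$$\sum_{j\ne i}(n-m_j)=(N-1)n-K+m_i\ge m_i.$$

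So each $C_i$ can be split into classes with $|C_{ij}|\le n-m_j$.

Take distinct points $x_1,\dots,x_N$ on a unit circle centered at the origin. For each $j$, take the $n-1$ vectors

$$(-1)^{l-1}(1,\tau_l,\dots,\tau_l^{D-1}),\qquad 0<\tau_1<\dots<\tau_{n-1},$$

and apply an orthogonal map that sends the first coordinate vector to $-x_j$. Note that $\langle-x_j,x_i-x_j\rangle>0$ for $i\ne j$. If the $\tau_l$ are small, the $\lfloor n/2\rfloor$ vectors with odd $l$ therefore have positive inner product with every $x_i-x_j$.

Reserve $n-m_j\le\lfloor n/2\rfloor$ of these odd vectors. Use the $m_j-1$ unreserved vectors as the $z_k$ for $k\in C_j\setminus\{k_j\}$. For each $i\ne j$, assign distinct reserved vectors to the sources in $C_{ij}$.

Suppose that $k\in C_{ij}$ is assigned the vector $g$. Let $h=x_i-x_j$, let $\Pi$ be the orthogonal projection onto $h^\perp$, and set

$$\Sigma_k=\frac{gg^\top}{\langle g,h\rangle}+\Lambda\Pi,\qquad\Lambda>0 .$$

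This matrix is positive definite, and $g_k=\Sigma_kh=g$. No three of the points $x_l$ are collinear, so (3) holds for large $\Lambda$. We have obtained a design. By Lemma A.3,

$$|H_{ij}(y)|\le\min\Big\{n-1,\Big\lfloor\frac{n-1+D}2\Big\rfloor\Big\},\qquad\frac{|A_{ij}|}2\le\frac n2. \tag{10}$$

If $D\le2m-n+2$, both bounds are at most $m\le|C_i|$, and Lemma A.4 gives a PNE for $w=\bar w$.

If $D\le2m-n$, both bounds are at most $m-1$. The required inequalities then have slack $1/K$ at $\bar w$, so they hold whenever $\|w-\bar w\|_1\le1/K$. ∎

The final statement of the theorem follows from Propositions 4.1 and 4.2, since $2m-n=\gamma_NK$ when $N(N-1)$ divides $K$.

### A.4 Proof of Theorem 5.2

In any outcome, some provider $i$ has $u_i\le1/N$, and some $j$ has $w(A_{ij})\ge1/(N-1)$. By Lemma A.2 and imitation, provider $i$ can strictly win a set of weight at least

$$\min\Big\{\frac1{N-1},\ \frac1{2(N-1)}+\frac{Dw_{\min}}2\Big\}-(\sqrt K+1)w_{\max}=\frac1N+\Gamma-(\sqrt K+1)w_{\max}.$$

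For the converse, $\gamma_NK\ge3$ implies $n\le2m$, so the design of Section A.3 is available. The claim follows from Lemma A.4 and (10), using $n\le K/(N-1)+1$ and $m\ge K/N-1$. ∎

### A.5 Proof of Proposition 5.3

At any $x$, there is an improvable set that omits at most one source. This is essentially XWL's Lemma C.2, and we recall the argument. If zero is outside the convex hull of the pulls, then $[K]$ is improvable by separation. Otherwise, remove a source in the support of the unique $q$. Zero is outside the convex hull of the remaining pulls, so the remaining sources are improvable.

By imitation, every provider can thus strictly win weight at least $1/(N-1)-w_{\max}>1/N$. Hence every outcome is blocked.

For the second claim, let $K=N(N-1)$, $w=\bar w$ and $D\ge2K$. The design of Section A.3 has $n=N$ and $m=N-1$. Both bounds in (10) are at most $m$, so an open set of geometries has a PNE. Choose a regular geometry in this set.

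If two different probability vectors annihilated the pulls at some $x$, the pulls would have rank at most $K-2$. Then (2) would give $2(D-K+2)\le D$, which is false. So XWL's assumption holds. ∎

### A.6 Proof of Theorem 5.4

After a linear change of coordinates, $\Sigma_k=I$. The hypothesis gives $D\ge3$, so every line contains at most two sources.

Suppose that an outcome is not blocked. We first show that

$$\text{some provider earns at most }2w_{\max}. \tag{11}$$

**Case 1: two providers are located at the same source $\theta_k$.** Let $A$ be the set of sources for which this location is nearest. One of the two providers, say $i$, has $u_i\le w(A)/2$.

Choose $B\subseteq A\setminus\{k\}$ of size $\min\{D-1,|A|-1\}$. By general position, Lemma A.1 applies at $\theta_k$ with $Z=\{k\}$. So a small move lets $i$ strictly win weight at least $(w(A)+w(B)-w_k)/2$. Since the outcome is not blocked, $w(B)\le w_k$.

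As $(D-1)w_{\min}>w_{\max}$, we must have $B=A\setminus\{k\}$. Thus $w(A)\le2w_k$ and $u_i\le w_{\max}$, which gives (11).

**Case 2: Case 1 fails, but some source has two nearest providers.** Let $T$ be the set of sources with at least two nearest providers. Let $T_i\subseteq T$ consist of those for which $i$ is nearest. Fix $i$ with $T_i\ne\emptyset$. Since Case 1 fails, $\theta_k\ne x_i$ for all $k\in T_i$. Define

$$\psi(y)=\sum_{k\in T_i}w_k\operatorname{sign}\langle\theta_k-x_i,y\rangle$$

for those $y$ that make all these inner products nonzero.

Take the line through $x_i$ and a source in $T_i$. Choose $y_0$ orthogonal to this line but not to $\theta_k-x_i$ for any source off the line. Perturb $y_0$ slightly in each of the two directions along the line. The two resulting values of $\psi$ differ by twice a signed sum of one or two distinct weights, which is nonzero. As $\psi$ is odd, $\psi(y)>0$ for some $y$.

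A small move in direction $y$ keeps every source for which $i$ is the unique nearest provider. It also strictly wins more than half of $T_i$ by weight. Since the outcome is not blocked,

$$\sum_{k\in T_i}w_kp_{ik}>\tfrac12w(T_i).$$

Summing over $i$ gives $w(T)>\frac12\sum_iw(T_i)\ge w(T)$. So this case cannot occur.

**Case 3: every source has a unique nearest provider.** Let $d_k$ be the distance from source $k$ to its owner, and let $d_k+\lambda_k$ be the distance to its runner-up. Put $\lambda=\min_k\lambda_k>0$. Among the sources with $\lambda_k=\lambda$, let $k$ be the heaviest. Let $j$ be its owner and $i$ its runner-up.

Suppose that $d_k>0$. Move $x_i$ a distance $\lambda$ straight toward $\theta_k$, to a point $x'$. For each $l\in C_i$,

$$\|x'-\theta_l\|\le d_l+\lambda\le d_l+\lambda_l .$$

Equality throughout requires that $\lambda_l=\lambda$ and that $\theta_l$ lie on the line through $x_i$ and $\theta_k$. There is at most one such $l$, and it satisfies $w_l<w_k$. By moving slightly beyond $x'$, provider $i$ strictly wins $k$ and all of $C_i$ except possibly this $l$. This blocks the outcome.

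Hence $d_k=0$, and $\lambda=\|x_i-x_j\|$. For every $l\in C_j$,

$$\lambda\le\lambda_l\le\|\theta_l-x_i\|-\|\theta_l-x_j\|\le\lambda .$$

So all sources in $C_j$ lie on the line through $x_i$ and $x_j$. There are at most two of them, which gives (11).

**Conclusion.** Let $i$ satisfy (11), and choose $j$ with $w(A_{ij})\ge1/(N-1)$. At most one source has zero pull at $x_j$. Lemma A.1 with $B=\emptyset$ and imitation give

$$2w_{\max}\ge u_i\ge\frac12\Big(\frac1{N-1}-w_{\max}\Big).$$

Thus $w_{\max}\ge\frac1{5(N-1)}$, a contradiction. ∎

### A.7 Proof of Theorem 5.5

Put

$$\tilde w=2w_{\max}-w_{\min},\qquad b=\Big\lceil\frac{D-1}{N-2}\Big\rceil,\qquad R=(N-2)b+1\ge D.$$

Since $1\le b<D/(N-2)+1$, the hypothesis implies

$$(b+7)\,\tilde w<\frac1{N(N-1)}. \tag{12}$$

**Step I: the classes.** Deal the sources, in order of decreasing weight, to the $N(N-1)$ classes $C_{ij}$, giving one source to each class per round. By (12) and $\tilde w\ge1/K$, there are more than $b$ complete rounds. Choose any anchors.

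Let $\omega_s$ be the largest weight in round $s$. Put $\Omega=\sum_s\omega_s$ and $\Omega_b=\sum_{s\le b}\omega_s$. Every weight in round $s$ is at least $\omega_{s+1}$, so every class has weight between $\Omega-w_{\max}$ and $\Omega$. Therefore

$$\Omega\ge\frac1{N(N-1)},\qquad w(C_i)\ge(N-1)(\Omega-w_{\max}),\qquad w(A_{ij})\le N\Omega. \tag{13}$$

**Step II: the vectors.** Let $x_1,\dots,x_N$ be the vertices of a regular simplex with unit edges, and let $V$ be the span of their differences. Fix $j$. The vectors $h_i=x_i-x_j$ for $i\ne j$ form a basis of $V$. Because $\Sigma_k$ must be close to $I$, we need $g_k$ to be close to $h_i$ for $k\in C_{ij}$. We arrange this for all $i$ at once.

Form a sequence of positions $1,2,\dots$ in consecutive blocks, one block per round. Block $s$ has $N-1$ ordinary positions for the sources that $C_j$ receives in round $s$, some of which may be unused in the last round. If $s\le b$, the block has one further *visitor position*, placed at an odd index.

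Give the positions disjoint intervals of the real line, in increasing order. For an ordinary position $l$, choose a point $\tau_l$ in its interval. For the visitor position of block $s$, choose distinct points $\tau_{s,i}$ ($i\ne j$) in its interval. Order these by increasing $i$ when $s$ is odd, and by decreasing $i$ when $s$ is even. Define

$$f_i(\tau)=\pm\prod_{s\le b}\ \prod_{i'\notin\{i,j\}}(\tau-\tau_{s,i'}).$$

This polynomial has degree $R-1$. By the alternating order, it has an even number of roots between $\tau_{s,i}$ and $\tau_{s+1,i}$. We can therefore choose its sign so that, for all $s\le b$,

$$f_i(\tau_{s,i})>0\qquad\text{and}\qquad f_i(\tau_{s,i'})=0\ \text{ for }i'\ne i. \tag{14}$$

In particular, the $f_i$ are linearly independent.

Since $D\le R$, there is an injective linear map $\Phi$ from $V^\perp$ into a complement of $\operatorname{span}\{f_i\}$ in the polynomials of degree less than $R$. Write $y^\perp$ for the projection of $y$ onto $V^\perp$. For $\eta>0$, set

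$$F_y=\sum_{i\ne j}\langle h_i,y\rangle f_i+\eta\,\Phi(y^\perp).$$

Then $F_y\ne0$ whenever $y\ne0$. Define $\varphi(\tau)\in\mathbb R^D$ by $\langle\varphi(\tau),y\rangle=F_y(\tau)$. For a non-anchor source $k\in C_j$ at position $l$, put $z_k=(-1)^{l-1}\varphi(\tau_l)$.

**Step III: the covariances.** Fix $0<\alpha<\min\{\delta,1\}/2$. By (14), for small $\eta$, each $\varphi(\tau_{s,i})$ is a positive multiple of $(1-\alpha)h_i+e_{s,i}$, where $e_{s,i}\in V^\perp$ and $\|e_{s,i}\|\le\alpha$.

For the source $k\in C_{ij}$ from round $s$, let $e=e_{s,i}$ if $s\le b$, and let $e=0$ otherwise. Set

$$\Sigma_k=I-\alpha h_ih_i^\top+h_ie^\top+eh_i^\top .$$

Then $\|\Sigma_k-I\|\le2\alpha<\min\{\delta,1\}$, so $\Sigma_k\succ0$. The two sides of (3) equal $1-\alpha$ and $1-\alpha/4$. Also $g_k=(1-\alpha)h_i+e$, which is a positive multiple of $\varphi(\tau_{s,i})$ when $s\le b$. Carrying out Steps II and III for every $j$ gives a design.

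**Step IV: the deviations.** Fix $i\ne j$ and $y\ne0$. Apply Lemma A.3 to $F_y$, using the point $\tau_{s,i}$ at each visitor position and giving every position in block $s$ the weight $\omega_s$. The total weight of the positions is $(N-1)\Omega+\Omega_b$. The sources of $C_{ij}$ from rounds after $b$ have total weight at most $\Omega-\Omega_b$. Hence

$$w(H_{ij}(y))\le\frac{(N-1)\Omega+\Omega_b+Rw_{\max}}2+\Omega-\Omega_b .$$

By (13), this is strictly less than $w(C_i)$ provided that

$$(R+2N-2)w_{\max}-\Omega_b<(N-3)\Omega. \tag{15}$$

We have $\Omega_b\ge bw_{\min}$. For $N\ge4$, we also have $(N-2)w_{\max}-w_{\min}\le(N-3)\tilde w$ and $2N-1\le7(N-3)$. So the left side of (15) is at most

$$b\big((N-2)w_{\max}-w_{\min}\big)+(2N-1)w_{\max}\le(N-3)(b+7)\tilde w .$$

Now (15) follows from (12) and (13).

The same two bounds give $\Omega>8w_{\max}$, and so

$$\tfrac12w(A_{ij})\le\tfrac12N\Omega<(N-1)(\Omega-w_{\max})\le w(C_i).$$

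The inequalities $w(H_{ij}(y))<w(C_i)$ and $\frac12w(A_{ij})<w(C_i)$ are strict and involve finitely many sets. They therefore persist for all weights near $w$. Lemma A.4 completes the proof. ∎
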